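# Multivariate Microaggregation Within a Constant Factor of the Optimum in Time $n^{1+\delta}$

Claude

*Autonomous unpublished manuscript*

**Abstract**—Microaggregation protects a microdata set by partitioning its $n$ records into groups of at least $k$ and publishing the group averages. The classical methods that use all $p$ variables at once take quadratic time or more, and the known subquadratic guarantee for the within-groups sum of squares grows linearly with $k$. For integer data of $O(\log n)$ bits and every fixed $\delta\in(0,1]$, we give a randomized algorithm that runs in time $O(pn^{1+\delta})$ and, with high probability, comes within a factor $K/\delta$ of the optimum. The constant $K$ is very large, but it does not depend on $n$, $p$, $k$ or $\delta$. The main tool is a theorem on transportation networks: a limited free supply can be replaced by fixed individual prices, changing the service cost of every set of sources by a factor of at most four. The same tool gives a binary chromosome representation for unprojected data in which every local optimum is a constant-factor approximation. Finally, we show that a ratio of smaller order than $1/\delta$ in the same time would improve on the known bounds for the high-dimensional closest pair problem.

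**Index Terms**—Statistical disclosure control, microaggregation, approximation algorithms, network flows, facility location, genetic algorithms.

## 1 INTRODUCTION

An agency that releases individual records has to hide each respondent while keeping the data useful. Microaggregation does this by replacing every record with the average of a group of at least $k$ similar records. Since files can be large, a method is judged by its running time as well as by the information it loses.

Domingo-Ferrer and Mateo-Sanz [1] found these two criteria in conflict. Projecting the records onto one axis is fast, but it lost clearly more information in their experiments. Their methods for unprojected data lost less, but they rely on all pairwise distances. They asked for a chromosome representation of partitions of unprojected data, and whether devices such as Voronoi tessellations or network models could search the candidate partitions more efficiently.

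The univariate problem was later solved in polynomial time [2], and the multivariate problem was shown to be NP-hard [3], [4]. Three lines of work on approximation are relevant here:

- *Microaggregation.* The algorithm of [5] has ratio $O(k^3)$. The fast methods of [6] are heuristics.
- *Minimum-size clustering.* Epasto, Mahdian, Mirrokni and Zhong [7] give a parallel algorithm that uses total space $n^{1+\delta+o(1)}(p+k)$ and has ratio $O(k/\delta)$ for the sum of squares.
- *Lower-bounded facility location.* For unsquared distances, Svitkina [8] and Ahmadian and Swamy [9] obtain constant ratios by local search, in which moves are evaluated by solving transportation problems. For squared distances, Arutyunova and Schmidt [10] obtain a constant ratio if the size bound may be violated by a constant factor.

We obtain ratio $O(1/\delta)$ in time $O(pn^{1+\delta})$ for every $k$, with no violation of the size bound. To our knowledge, this is the first subquadratic algorithm in unrestricted dimension whose ratio is independent of $k$.

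The outline of the method comes from [8], [9]: gather the records into groups that are almost large enough, and repair the shortfalls by solving a facility location problem. The new ingredients are a pricing theorem that removes the capacities from that problem and makes local search unnecessary, a sparse network for squared distances, and a way of turning flows in this network into partitions.

Section 2 fixes the concepts and states the main result. Section 3 presents the pricing theorem. Section 4 describes the method and the chromosome representation. Section 5 relates the running time to the closest pair problem, and Section 6 concludes. Proofs are in Appendix A, and the published tools that we use are stated in Appendix B.

## 2 MICROAGGREGATION CONCEPTS

A data set consists of $n$ records in $\mathbb Z^p$, with repetitions allowed. Throughout, $p$ and the absolute values of the entries are bounded by a fixed polynomial in $n$, and $2\le k\le n$.

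A *$k$-partition* is a partition of the records into groups of size at least $k$. Writing $\mu_\Gamma$ for the average of a group $\Gamma$, its within-groups sum of squares is
$$SSE=\sum_{\Gamma}\sum_{x\in\Gamma}\|x-\mu_\Gamma\|^2 .$$
Let $OPT$ be the least $SSE$ of a $k$-partition. The information loss used in [1] is $SSE$ divided by a quantity that depends only on the data, so approximation ratios for the two measures coincide.

We use two familiar facts. Replacing $\mu_\Gamma$ by another point cannot decrease the sum. Splitting a group cannot increase $SSE$, so group sizes can always be brought between $k$ and $2k-1$ [1, Proposition 1]. "With high probability" means with probability $1-O(1/n)$.

**Theorem 1.** *There is an absolute constant $K$ with the following property. For every fixed $\delta\in(0,1]$, a randomized algorithm takes a data set as above and any $k$, runs in time $O(pn^{1+\delta})$, and returns a partition into groups of sizes between $k$ and $2k-1$ which, with high probability, satisfies*
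$$SSE\le (K/\delta)\,OPT .$$
*For every fixed $p$, the ratio $K$ is attained with high probability in time $n^{1+o(1)}$.*

The size constraint always holds, because the algorithm can check its output and fall back on an arbitrary partition with the required sizes.

If every vector present occurs at least $k$ times, then $OPT=0$ and sorting solves the problem. Otherwise, some group must contain two different vectors, and $OPT\ge 1/2$. After multiplying the data by $n$, we may therefore assume from now on that
$$OPT\ge n. \tag{1}$$

The method sees the data only through the following structure, a form of the two-hop spanners of [11].

**Definition 1 (Cover).** *A $c$-cover, for $c\ge1$, is a family of sets of records, called buckets. Each bucket $B$ has a positive integer width $\omega_B$, polynomially bounded in $n$ and at least the diameter of $B$. Any two records $x,y$ must lie in a common bucket with*
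$$\omega_B\le c\,(1+\|x-y\|).$$
*The size of the cover is $\sum_B|B|$.*

**Proposition 1.** *For fixed $\delta\in(0,1]$, a $(10/\sqrt\delta)$-cover of size $O(n^{1+\delta/3}\log n)$ can be built with high probability in time $pn^{1+\delta/3+o(1)}$. For fixed $p$, an $8$-cover of size $O(n\log n)$ can be built in time $O(n\log^2 n)$.*

## 3 PRICING A LIMITED SUPPLY

This section concerns a connected graph with at most $m$ edges and positive integer edge lengths $w$. Its shortest-path distance is $\rho$, with $\rho(v,\emptyset)=\infty$. Each vertex $v$ has an integer *shortfall* $b_v$ and a positive integer *opening cost* $f_v$. All numbers are polynomially bounded in $m$.

For a set $S$ of vertices, called *sources*, let $T(S)$ be the least cost of an integer flow whose net inflow is at least $b_v$ at every $v\notin S$. Thus a source can emit any amount, whereas a vertex with $b_v<0$ can emit at most $-b_v$. The *supply problem* is to minimize $f(S)+T(S)$, where $f(S)=\sum_{v\in S}f_v$. This is the graph version of the capacity-discounted facility location problem of [9], where it is shown that the natural linear relaxation has a large integrality gap.

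Place $b_v$ *deficit units* at each vertex with $b_v>0$, and $-b_v$ *surplus units* at each vertex with $b_v<0$. Call the resulting sets $D$ and $U$. A *matching* always pairs units of $D$ with units of $U$, and $\rho(M)$ is the total distance between the pairs of $M$. Decomposing flows into paths gives
$$T(S)=\min_M\Big(\rho(M)+\sum_{j\in D\text{ not covered by }M}\rho(j,S)\Big). \tag{2}$$

The deficit units compete for the surplus, and the outcome of this competition depends on $S$. We show that it can be settled once, before $S$ is known.

### 3.1 The Prices

Let $2^I$ be the least power of two exceeding the total edge length. Call a matching *$i$-optimal* if it minimizes $\rho(M)-2^i|M|$. Deficit and surplus units are at distance at least 1, so the empty matching is $(-1)$-optimal.

**Algorithm 1 (Prices):**

1. Let $M_{-1}=\emptyset$ and $D_{-1}=\emptyset$.
2. For $i=0,\dots,I$, find an $i$-optimal matching $M_i$ whose set $D_i$ of covered deficit units contains $D_{i-1}$.
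3. The *rank* of $j\in D$ is the least $i$ with $j\in D_i$, and its *price* is $\pi_j=2^i$. Units outside $D_I$ have rank $I+1$ and price $\infty$.

**Lemma 1.** *The matchings required in Step 2 exist, and the prices can be computed with $O(\log m)$ minimum-cost flows in graphs with $O(m)$ edges.*

**Theorem 2 (Pricing).** *For every set $S$ of vertices,*
$$T(S)\ \le\ \sum_{j\in D}\min\{\pi_j,\rho(j,S)\}\ \le\ 4\,T(S).$$

In the middle expression, each unit independently pays its price or goes to the nearest source, and no capacities remain. The proof uses exchange properties of optimal assignments of the kind studied by Shapley [12] and in the theory of valuated matroids [13]. We derive the ones we need directly.

**Example 1.** Take a path $0,1,\dots,2t$ with unit lengths, one deficit unit at each even vertex and one surplus unit at each odd vertex. Algorithm 1 may give price $\infty$ to the unit at $0$ and price 2 to the others. For $S=\{2t\}$, the unit at $0$ then travels the whole path, although shifting the matching would have served it at distance 1. That shifted matching, however, costs $t$ in total. Indeed, $T(S)=t$ and the priced cost is $4t-2$.

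### 3.2 Choosing the Sources

Define
$$F(S)=f(S)+\sum_{j\in D}\min\{\pi_j,\rho(j,S)\}. \tag{3}$$
Minimizing $F$ is uncapacitated facility location with penalties. We adapt the greedy rule of Mettu and Plaxton [14]. Thorup [15] gave a near-linear algorithm for sparse graphs in the case without penalties.

**Definition 2 (Net).** *Let each vertex $v$ of a graph have a radius $R_v\in\{1,2,4,\dots\}\cup\{\infty\}$. A net is a set $S$ of vertices of finite radius such that:*

- *(N1) distinct $u,v\in S$ are at distance greater than $2\max\{R_u,R_v\}$;*
- *(N2) every $v$ of finite radius is within distance $2R_v$ of some $u\in S$ with $R_u\le R_v$.*

Nets and approximate ball counts can be computed in near-linear time (Appendix B).

**Algorithm 2 (Sources):**

1. For $r=1,2,4,\dots$, let $q_v(r)$ be the number of units $j\in D$ with $\rho(j,v)\le r\le\pi_j$. Compute estimates with $q_v(r)\le\tilde q_v(r)\le2q_v(r)$.
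2. Let $R_v$ be the least power of two with $\sum_{r\le R_v}r\,\tilde q_v(r)\ge f_v$, where $r$ runs over powers of two. Put $R_v=\infty$ if there is none.
3. Return a net for these radii.

It suffices to go up to the first $r$ that exceeds $2^I$ and all opening costs. If some price is infinite, every radius has been found by then. Otherwise, all later counts are zero.

**Proposition 2.** *Algorithm 2 runs in time $m(\log m)^{O(1)}$ and, with probability $1-O(1/m)$, returns a set $S$ with $F(S)\le30\min F+15|D|$.*

## 4 A NEW METHOD FOR MULTIVARIATE MICROAGGREGATION

Fix a $c$-cover of size $m$, where $m$ is polynomially bounded in $n$. Note that $m\ge n$.

### 4.1 A Voronoi Tessellation

Let $H$ be the bipartite graph that joins each record to each bucket $B$ containing it by an edge of length $\omega_B$. Its distance between records satisfies
$$\|x-y\|\le d_H(x,y)\le2c\,(1+\|x-y\|). \tag{4}$$

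**Algorithm 3 (Sites):**

1. For each record $x$ and each power of two $r$, estimate the number of records within $H$-distance $r$ of $x$, obtaining a value between the true number and $7/6$ times it.
2. Let $R_x$ be the least such $r$ whose estimate is at least $7k/8$. Give the buckets infinite radius.
3. Compute a net, and call its members *sites*. Assign each record $x$ to a site $z(x)$ nearest to it in $H$.

Let $n_z$ be the number of records assigned to $z$. Put $e_x=d_H(x,z(x))$ and $E=\sum_xe_x^2$. Lemmas 2 and 3 assume that the estimates of Step 1 are correct.

**Lemma 2.** *Every site has $n_z\ge3k/4$, and $E\le2112\,c^2\,OPT$.*

If there is only one site, the single group of all records has $SSE\le E$, and splitting it finishes the task. Assume from now on that there are at least two sites.

### 4.2 A Network Model

We define a graph $G$ on the sites. In each bucket $B$, choose a record $h$ with the smallest $e_h$. For every $x\in B$ with $z(x)\ne z(h)$, join $z(x)$ to $z(h)$ by an edge of length
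$$(e_x+\omega_B+e_h)^2 .$$
Among parallel edges, keep only a shortest one. The graph $G$ is connected and has at most $m$ edges. By (4), each edge satisfies
$$w(z,z')\ge\|z-z'\|^2. \tag{5}$$

Let $\lambda_z$ be the length of a shortest edge at $z$, and let $\nu(z)$ be the other end of that edge. Following [8], [9], consider the supply problem on $G$ with
$$b_z=k-n_z,\qquad f_z=k\lambda_z .$$

**Lemma 3.** *$\min_S\big(f(S)+T(S)\big)\le\frac73\,(16E+36c^2\,OPT)$.*

### 4.3 From Sources to a k-Partition

A flow in $G$ is not yet a way of moving records. A path of $t$ unit edges costs $t$, whereas moving one record from end to end may cost $t^2$. The flow must instead be carried out as a relay, in which every site passes on records of its own. This requires that no site send too much, a condition that the supply problem ignores. The next algorithm enforces it. Put $\tau=k/12$.

**Algorithm 4 (Decoding a set $S$ with $T(S)<\infty$):**

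1. Compute a flow of cost $T(S)$. Let $S'$ consist of $S$ and all sites whose incident edges carry a total of at least $\tau$. Delete the flow on all edges entering $S'$. Every edge now carries less than $\tau$.
2. Treat each $s\in S'$ in turn. First delete the flow from $s$ to sites already marked as *donors*. Then, while $s$ sends at least $\tau$, do the following:
   - Select a bundle of its outgoing edges with total flow in $[\tau,2\tau)$.
   - Mark as a donor the head $u$ of the shortest edge of the bundle.
   - Remove the flow on the bundle, and let $u$ send directly to each other head the amount that this head received from $s$.
3. Carry out all transfers simultaneously, each site sending records that were originally assigned to it.
4. Call a site *short* if it now holds fewer than $k$ records. Choose a maximal family of disjoint pairs $(a,\nu(a))$ of short sites, and in each pair move the records of $a$ to $\nu(a)$. Then, for every unpaired short site $a$, move its records to the site where those of $\nu(a)$ now are.
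5. The records at each nonempty site form a group. Split groups of size $2k$ or more into groups of sizes between $k$ and $2k-1$.

**Lemma 4.** *Algorithm 4 is well defined and returns a $k$-partition with*
$$SSE\le3E+444\,\big(f(S)+T(S)\big).$$

### 4.4 Complexity and Performance of the Method

The full method runs Algorithm 3, builds $G$, runs Algorithms 1 and 2 on $G$, and decodes the resulting set.

**Theorem 3.** *Given a $c$-cover of size $m\le n^{O(1)}$ for a data set satisfying (1), the method runs in time $m^{1+o(1)}$. With high probability it returns a $k$-partition with $SSE\le K_0c^2\,OPT$, where $K_0$ is an absolute constant.*

Theorem 1 follows from Proposition 1 and Theorem 3, with $K=100K_0$.

**Note 1 (Size of the constant).** The proofs give $K_0<5\cdot10^9$, and we have not tried to reduce this value. The theorem shows how the loss can scale with $n$, $p$ and $k$. It is not a useful numerical guarantee for small $k$, and we report no experiments.

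### 4.5 Representation of k-Partitions as Binary Strings

A set of sites is a binary string of length at most $4n/(3k)$. Algorithm 4 decodes every nonzero string into a valid $k$-partition, so ordinary crossover and mutation can be applied. Take $F$ as the fitness to be minimized. Once the prices are known, evaluating $F$ takes a single shortest-path computation, and a flow is needed only to decode the final string. By Theorem 2 and Lemma 4, the decoded partition has $SSE\le3E+444F(S)$.

**Proposition 3.** *If no change of one or two bits lowers $F(S)$, then $F(S)\le4\min F$. Consequently, with high probability over the preprocessing, every such string decodes to a $k$-partition with $SSE=O(c^2)\,OPT$.*

This gives a representation for unprojected data, as sought in [1], together with a guarantee for all of its local optima. We make no claim about the number of generations needed to reach one.

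## 5 THE TRADE-OFF BETWEEN TIME AND INFORMATION LOSS

In the *bichromatic closest pair problem*, one is given two sets containing $N$ vectors of $\{0,1\}^d$ in total. The task is to find the least Hamming distance between a vector of one set and a vector of the other. For large approximation factors $C$, the best running times that we know have the form $N^{1+\Theta(1/C)}d^{O(1)}$ [16], [17].

**Theorem 4.** *Suppose that, for all $k$, microaggregation can be approximated within a factor $C$ in time $n^{1+\delta}p^{O(1)}$. Then the bichromatic closest pair distance can be approximated within a factor $4C$ in time $N^{1+\delta}d^{O(1)}$.*

Hence, replacing $K/\delta$ in Theorem 1 by $o(1/\delta)$ as $\delta\to0$ would improve the order of the exponent for closest pairs. A constant ratio in time $n^{1+o(1)}p^{O(1)}$ would give a constant-factor closest pair algorithm in almost linear time. Theorem 4 is a reduction and does not give an unconditional lower bound.

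## 6 CONCLUSIONS AND FUTURE RESEARCH

Quadratic time is not needed to microaggregate unprojected data within a constant factor of the optimal information loss, whatever the group size and the number of variables. A Voronoi tessellation and a network model, two of the devices suggested in [1], are sufficient. What makes them fast is that the competition for spare records can be settled in advance by prices.

Three questions remain. The first is to reduce $K$ to a value of practical interest. The second is whether approximate flows can replace the exact flows of Algorithm 1, which might lead to a simple or parallel implementation. The third is whether a similar guarantee holds when all groups must have exactly $k$ records.

## APPENDIX A

**Proof (Proposition 1).** Let $r$ run over the powers of two from 1 up to the first that exceeds an upper bound on the diameter of the data. There are $O(\log n)$ of them. For records $x,y$, the least such $r\ge\|x-y\|$ satisfies $r\le2(1+\|x-y\|)$.

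For the first claim, put $a=4/\sqrt\delta$. For each $r$, draw $\lceil n^{\delta/3}\rceil$ independent hash functions as in (B2). The classes of records with equal hash value are buckets of width $\lceil ar\rceil$. The expected number of collisions between records more than $ar$ apart is $O(n^{2-4+1/3}\log n)=O(1/n)$. A pair at distance at most $r$ collides under one function with probability at least $n^{-\delta/4-o(1)}$, so it misses all of them with probability at most $\exp(-n^{\delta/12-o(1)})$. Finally, $\lceil ar\rceil\le(10/\sqrt\delta)(1+\|x-y\|)$ for the least $r\ge\|x-y\|$.

For the second claim, attach to each point of the grid $(r/p)\mathbb Z^p$ the bucket of records within distance $2r$, with width $4r$. Every record is within $r/2$ of a grid point, so any two records at distance at most $r$ share a bucket. For fixed $p$, each record lies in $O(1)$ buckets for each $r$, and the nonempty buckets are found by sorting. ∎

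The next two proofs use one observation. Let $M$ be $i$-optimal, let $N$ be any matching, and let $P$ be a component of the symmetric difference $M\triangle N$. Since $M\triangle P$ is a matching,
$$\rho(P\cap N)-\rho(P\cap M)\ \ge\ 2^i\big(|P\cap N|-|P\cap M|\big). \tag{6}$$

**Proof (Lemma 1).** Among the $i$-optimal matchings, let $M$ cover as many units of $D_{i-1}$ as possible. Suppose that it misses some $j\in D_{i-1}$. The component $P$ of $M\triangle M_{i-1}$ containing $j$ is a path that starts with an edge of $M_{i-1}$. Put
$$t=|P\cap M_{i-1}|-|P\cap M|\in\{0,1\},\qquad \Delta=\rho(P\cap M_{i-1})-\rho(P\cap M).$$
Applying (6) to each of the two matchings gives $2^it\le\Delta\le2^{i-1}t$. Hence $t=0$ and $\Delta=0$. The path therefore ends at a deficit unit outside $D_{i-1}$, and $M\triangle P$ is $i$-optimal and covers more of $D_{i-1}$. This is a contradiction.

To compute $D_i$, add a new vertex and find a minimum-cost circulation. The new vertex sends at most $-b_v$ units, at no cost, to each $v$ with $b_v<0$. It receives at most $b_v$ units, at cost $-2^i$ each, from each $v$ with $b_v>0$, and at least as many as it received from $v$ at stage $i-1$. The original edges can be used in both directions with capacity $|D|$. By path decomposition and the first part of the proof, an optimal circulation corresponds to an $i$-optimal matching. Units at one vertex are interchangeable, so we can number them and always cover the first ones. ∎

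**Proof (Theorem 2).** *Left inequality.* By (2), it suffices to show that every set $J\subseteq D_I$ is covered by a matching of cost at most $\sum_{j\in J}\pi_j$.

Insert the units of $J$ in order of nondecreasing rank, keeping a matching $N$ whose deficit units are exactly those inserted so far. Let the next unit $j$ have rank $i$. The component $P$ of $N\triangle M_i$ containing $j$ is a path that starts with an edge of $M_i$. Every deficit unit covered by $N$ lies in $D_i$, so $P$ ends at a surplus unit and has one more edge in $M_i$ than in $N$. By (6), $\rho(P\cap M_i)-\rho(P\cap N)\le2^i$. Thus $N\triangle P$ also covers $j$, and it costs at most $\pi_j$ more than $N$.

*Right inequality.* Assume $T(S)<\infty$, and let $M^*$ attain (2). Let $J^*\subseteq D$ and $A\subseteq U$ be the sets that it covers, and put $X=\rho(M^*)$. For $Y\subseteq D$ with $|Y|\le|A|$, let $a(Y)$ be the least cost of matching all of $Y$ into $A$.

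Choose $J\subseteq D$ with $|J|=|A|$ so as to minimize $a(J)$ and, subject to this, the sum of the ranks. Then $a(J)\le X$.

*Claim. Let $-1\le i\le I$ and $J\cap D_i\subseteq Y\subsetneq J$. Then $M_i$ leaves some surplus unit uncovered, and $a(Y+j)-a(Y)\ge2^i$ for every $j\in J\setminus Y$.*

It is enough to treat a unit $j\in J\setminus Y$ that minimizes $a(Y+j)$. Let $N$ attain $a(Y+j)$. Since $j\notin D_i$, the component $P$ of $N\triangle M_i$ containing $j$ is a path that starts with an edge of $N$.

Suppose that $P$ ends at a deficit unit $j'$. Then $j'\in D_i\setminus Y$, and so $j'\notin J$. The path has equally many edges from the two matchings. By (6), the matching $N'=N\triangle P$, which matches $Y+j'$ into $A$, costs at most $a(Y+j)$.

Let $Q$ attain $a(J)$, and let $P'$ be the component of $N'\triangle Q$ containing $j'$. Since $Q$ covers all of $A$, the path $P'$ ends at a deficit unit $j''\in J\setminus Y$. Exchanging the edges of $N'$ and $Q$ along $P'$ gives matchings of $Y+j''$ and of $J-j''+j'$ into $A$, with unchanged total cost. Therefore
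$$a(Y+j'')+a(J-j''+j')\ \le\ a(Y+j)+a(J)\ \le\ a(Y+j'')+a(J).$$
So $a(J-j''+j')\le a(J)$. But $j'$ has rank at most $i$ and $j''$ has rank greater than $i$, which contradicts the choice of $J$.

Hence $P$ ends at a surplus unit not covered by $M_i$, and it has one more edge in $N$ than in $M_i$. By (6), the matching $N\triangle P$ of $Y$ into $A$ costs at most $a(Y+j)-2^i$. This proves the claim.

If $J\not\subseteq D_I$, the claim with $i=I$ and $Y=J\cap D_I$ shows that $M_I$ leaves both a deficit unit and a surplus unit uncovered. Their distance is less than $2^I$, so pairing them would improve $M_I$. Thus $J\subseteq D_I$.

Now insert the units of $J$ in order of nondecreasing rank. When $j$ has rank $i$, the claim for $i-1$ shows that inserting it raises $a$ by at least $2^{i-1}=\pi_j/2$. Summing,
$$\sum_{j\in J}\pi_j\le2a(J)\le2X. \tag{7}$$

If $S=\emptyset$, then $J=J^*=D$ and we are done. Otherwise, put $g(v)=\rho(v,S)$. Both $J^*$ and $J$ can be matched onto $A$ at cost at most $X$, so the triangle inequality gives
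$$\sum_{j\in J^*}g(j)\le X+\sum_{s\in A}g(s)\le2X+\sum_{j\in J}g(j).$$
Consequently,
$$\sum_{j\in D\setminus J}g(j)\le2X+\sum_{j\in D\setminus J^*}g(j)=X+T(S).$$
Adding (7) bounds the priced cost by $3X+T(S)\le4T(S)$. ∎

**Proof (Proposition 2).** The running time and success probability follow from (B3) and (B4). For $j\in D$, put
$$\alpha_j=\min\Big\{\pi_j,\ \min_v\max\{\rho(j,v),R_v\}\Big\}.$$
This is finite, because an infinite price makes all radii finite. By (N2), $\min\{\pi_j,\rho(j,S)\}\le3\alpha_j$.

Let $v\in S$ and $\rho(j,v)\le R_v$. We claim that $\min\{\pi_j,R_v\}\le3\alpha_j$. Otherwise, $\alpha_j<\pi_j$, so some $v'$ has $\rho(j,v')\le\alpha_j$ and $R_{v'}\le\alpha_j<R_v/3$. By (N2), some $u\in S$ has $R_u\le\alpha_j$ and $\rho(u,v')\le2\alpha_j$. Then $u\ne v$ and $\rho(u,v)\le3\alpha_j+R_v<2R_v$, contradicting (N1).

Summing a geometric series for each unit, we obtain
$$f_v\le2\sum_{r\le R_v}r\,q_v(r)\le4\sum_{j:\,\rho(j,v)\le R_v}\min\{\pi_j,R_v\}\le12\sum_{j:\,\rho(j,v)\le R_v}\alpha_j .$$
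By (N1), these balls are disjoint. Hence $F(S)\le15\sum_j\alpha_j$.

Let $O$ minimize $F$, and put $o_j=\min\{\pi_j,\rho(j,O)\}$. The units with $\alpha_j\le\max\{1,2o_j\}$ contribute at most $|D|+2\sum_jo_j$ to $\sum_j\alpha_j$.

Any other unit $j$ has $o_j<\alpha_j\le\pi_j$. So $o_j=\rho(j,v)$ for some $v\in O$, and $\alpha_j\le R_v$. Take the power of two $r\ge1$ with $\alpha_j/2\le r<\alpha_j$. Then $\rho(j,v)\le r\le\pi_j$ and $r<R_v$, so $j$ is counted in $q_v(r)$. By the definition of $R_v$, the units attached to $v$ in this way contribute at most
$$2\sum_{r<R_v}r\,q_v(r)\le2f_v .$$
Thus $\sum_j\alpha_j\le2F(O)+|D|$. ∎

**Proof (Lemma 2).** There are at least $\frac67\cdot\frac{7k}8=\frac{3k}4$ records within $H$-distance $R_z$ of a site $z$. By (N1), each of them is strictly closer to $z$ than to any other site. Hence $n_z\ge3k/4$.

Fix an optimal $k$-partition. Let $x$ belong to a group with average $\mu$, and let $\sigma^2$ be the mean squared distance to $\mu$ in that group. By Markov's inequality, at least $8k/9$ records of the group lie within $3\sigma$ of $\mu$. By (4), they lie within $H$-distance $2c(1+\|x-\mu\|+3\sigma)$ of $x$. Rounding up to a power of two gives
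$$R_x\le4c\,(1+\|x-\mu\|+3\sigma).$$
By (N2), $e_x\le2R_x$, and so $e_x^2\le192c^2(1+\|x-\mu\|^2+9\sigma^2)$. Summing over $x$ and using (1) gives $E\le192c^2(n+10\,OPT)\le2112c^2\,OPT$. ∎

**Proof (Lemma 3).** Fix an optimal $k$-partition. For $x$ in a group with average $\mu$, put $\varphi(x)=8e_x^2+12c^2\|x-\mu\|^2$.

Two records $x,y$ of this group share a bucket of width $\omega\le c(1+\|x-\mu\|+\|y-\mu\|)$. The chosen record $h$ of that bucket has $e_h\le\min\{e_x,e_y\}$. Passing through $z(h)$ gives
$$\rho(z(x),z(y))\le(2e_x+\omega)^2+(2e_y+\omega)^2\le\varphi(x)+\varphi(y)+12c^2 .$$

In each group, choose $y$ with the least $\varphi(y)$. For every member $x$, route one unit from $z(x)$ to $z(y)$ along a shortest path. By (1), the total length of these paths is
$$W\le2\sum_x\varphi(x)+12c^2n\le16E+36c^2\,OPT .$$

Let $S$ be the set of sites that are the destination of no group. Every other site $z$ is the destination of at least $k$ units and the origin of $n_z$ units, so its net inflow is at least $b_z$. Hence $T(S)\le W$. From each $z\in S$, at least $3k/4$ units leave along paths of length at least $\lambda_z$. Hence $f(S)\le\frac43W$. ∎

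**Proof (Lemma 4).** Write $X=T(S)$, and let $S^+$ consist of $S'$ and the donors.

*Steps 1 and 2.* For each $z\in S'\setminus S$, the flow on the edges at $z$ costs at least $\tau\lambda_z=f_z/12$. Each edge has two ends, so $f(S')\le f(S)+24X$.

After Step 1, every edge with positive flow enters a site outside $S'$ and so carries less than $\tau$. The required bundles therefore exist. No site becomes a donor twice: the edges leaving one site have distinct heads, and later members of $S'$ first delete their flow to existing donors.

If $u$ is the donor of a bundle at $s$, then $f_u\le k\,w(s,u)$. This is at most 12 times the cost of the flow on the bundle. Bundles are disjoint, so
$$f(S^+)\le f(S)+36X. \tag{8}$$
For another head $u'$ of the bundle, (5) gives
$$\|u-u'\|^2\le2w(s,u)+2w(s,u')\le4w(s,u').$$
Hence the squared lengths of all transfers, weighted by their amounts, add up to at most $4X$.

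*Step 3.* A donor sends less than $\tau+2\tau=k/4$ records, and every other site sends less than $\tau$. Since $n_z\ge3k/4$, the transfers can be carried out, and every site then holds more than $k/2$ records.

At a site outside $S^+$, Steps 1 and 2 left the inflow unchanged and did not increase the outflow. Such a site holds at least $n_z+b_z=k$ records. So all short sites lie in $S^+$.

*Step 4.* Each pair holds more than $k$ records. If $a$ is short and unpaired, maximality implies that $\nu(a)$ is paired or is not short. In both cases the records of $\nu(a)$ are at a site that holds at least $k$ records and keeps them. That site is $\nu(a)$ or $\nu(\nu(a))$. Thus every nonempty site ends with at least $k$ records.

Since $\lambda_{\nu(a)}\le\lambda_a$, (5) shows that records leaving a short site $a$ travel a distance at most $2\sqrt{\lambda_a}$. There are fewer than $k$ of them, and no record moves twice in this step. The squared lengths of these moves therefore add up to at most $4f(S^+)$.

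*Total.* A record reaches its final site in at most three moves: to $z(x)$, in Step 3, and in Step 4. Measure each group from its site and use $(a+b+c)^2\le3(a^2+b^2+c^2)$. By (8),
$$SSE\le3\big(E+4X+4f(S)+144X\big)\le3E+444\,\big(f(S)+X\big).$$
Step 5 does not increase this value. ∎

**Proof (Theorem 3).** There are at most $4n/(3k)$ sites, each with shortfall at most $k/4$. So $|D|\le n/3\le OPT/3$. Let $S$ be the output of Algorithm 2. By Theorem 2 and Proposition 2,
$$f(S)+T(S)\le F(S)\le120\min_{S_0}\big(f(S_0)+T(S_0)\big)+5\,OPT .$$
By Lemmas 2 and 3, the minimum is at most $78932\,c^2\,OPT$. Lemma 4 then gives $SSE<5\cdot10^9c^2\,OPT$.

The method solves $O(\log n)$ minimum-cost flow problems, performs $O(\log n)$ ball counts and computes two nets. All graphs involved have $O(m)$ edges and polynomially bounded integer data. The remaining work consists of shortest-path computations, sorting and linear scans. By Appendix B, the total time is $m^{1+o(1)}$ and all randomized steps succeed with high probability. ∎

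**Proof (Proposition 3).** This is the standard local search argument [18], [19], with the prices included. Let $O$ minimize $F$. Put $s_j=\min\{\pi_j,\rho(j,S)\}$ and $o_j=\min\{\pi_j,\rho(j,O)\}$. In each of the two solutions, a unit either pays its price or is served by a nearest source. The value $F(S)$ is finite, since every nonempty set has finite value.

Adding $o\in O$ does not improve $S$, so the sum of $s_j-o_j$ over the units served by $o$ is at most $f_o$. Units that pay their price in $O$ have $s_j\le o_j$. Hence $\sum_js_j\le F(O)$, which settles the case $S=\emptyset$.

Otherwise, map each $o\in O$ to a nearest $\eta(o)\in S$. For $s\in S$, consider removing $s$ and, if $\eta^{-1}(s)\neq\emptyset$, adding the member $o(s)$ of $\eta^{-1}(s)$ nearest to $s$. Only a unit $j$ served by $s$ can become more expensive. There are three cases:

- If $j$ pays its price in $O$, its new cost is at most $o_j$.
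- If $j$ is served in $O$ by $o$ with $\eta(o)\ne s$, its new cost is at most $o_j+\rho(o,s)\le2o_j+s_j$.
- If $j$ is served in $O$ by $o$ with $\eta(o)=s$, its new cost is at most $s_j+\rho(s,o)\le2s_j+o_j$.

In all cases the increase is at most $2o_j+s_j$. None of these changes improves $S$, and the sites $o(s)$ are distinct. Summing over $s$ gives $f(S)\le f(O)+\sum_j(2o_j+s_j)$. Therefore $F(S)\le4F(O)$. The bound on $SSE$ follows from Theorem 2 and Lemmas 2–4. ∎

**Proof (Theorem 4).** Let $A,B\subseteq\{0,1\}^d$ be the two sets and $h$ their least Hamming distance. Sorting detects $h=0$, so assume $1\le h\le d$. Put $s=2d$ and $k=2ds^2+1$, and work in $\mathbb Z^{d+1}$.

For each $b\in B$, take a lattice path of unit steps that rises from $(sb,0)$ to $(sb,ds)$ and then goes monotonically, at height $ds$, to the hub $(0,ds)$. It has at most $2ds=s^2$ steps. Let $W$ be the set of lattice points on these paths. The data set has:

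- $k+1$ copies of $(sa,0)$ for each $a\in A$;
- $k-1$ copies of the hub;
- $k$ copies of every other point of $W$.

Thus $n=O(Nd^5)$. Every point $(sa,0)$ has squared distance at least $s^2h$ from $W$.

Let $(a,b)$ be a closest pair. Move one record from $(sa,0)$ to $(sb,0)$, and move one record along each step of the path of $b$. Every location then has at least $k$ records, so $OPT\le s^2h+s^2\le2s^2h$.

Conversely, consider any $k$-partition. If a group contains records both inside and outside $W$, it contributes at least $s^2h/2$. Otherwise, the $k|W|-1$ records in $W$ form at most $|W|-1$ groups. The open balls of radius $1/2$ around the points of $W$ are disjoint, so one of them contains none of the averages of these groups. The records at its center contribute at least $(k-1)/4=ds^2/2\ge s^2h/2$.

Hence $s^2h/2\le OPT\le2s^2h$. For a $C$-approximate partition, $2\,SSE/s^2$ lies between $h$ and $4Ch$. ∎

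## APPENDIX B
## GRAPH AND HASHING TOOLS

The graphs below have $O(m)$ vertices and edges, and integer data polynomially bounded in $m$. Each graph computation succeeds with probability $1-m^{-\gamma}$ for any desired constant $\gamma$. A computation that exceeds its time bound is stopped and counted as a failure.

**(B1) Minimum-cost flow [20].** An exact integer minimum-cost flow in a directed graph, with demands and lower and upper capacities, can be found in time $m^{1+o(1)}$.

**(B2) Locality-sensitive hashing [21].** Fix $a>1$, and let $r>0$. By concatenating the hash functions of [21], one obtains a random function on $\mathbb R^p$ that can be sampled and evaluated in time $pn^{o(1)}$. Points at distance at most $r$ collide with probability at least $n^{-4/a^2-o(1)}$. Points at distance more than $ar$ collide with probability at most $n^{-4}$.

**(B3) Ball counts [22].** Given nonnegative vertex weights, a radius $r$ and a fixed $\varepsilon>0$, one can estimate the total weight within distance $r$ of every vertex in time $m(\log m)^{O(1)}$. Each estimate lies between the true value and $1+\varepsilon$ times it.

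**(B4) Nets.** If the finite radii are polynomially bounded, a net can be computed in time $m(\log m)^{O(1)}$. The following construction combines [22] and [23]; see also [15].

Process the radii $r$ in increasing order. Let $W$ be the set of vertices of radius $r$ that are farther than $2r$ from all vertices chosen so far. Add to the net a maximal subset of $W$ with pairwise distances greater than $2r$. This ensures (N1) and (N2).

The maximal subset is found by Luby's algorithm [23]. Order $W$ at random, choose each vertex that comes first among the members of $W$ within distance $2r$ of it, and delete from $W$ everything within distance $2r$ of a chosen vertex. After $O(\log m)$ rounds, $W$ is empty with the stated probability.

One round is implemented with the least-element lists of [22]. Run Dijkstra's algorithm from the members of $W$ in the random order, pruning each search wherever it fails to improve the current distance label. Each vertex is relabeled $O(\log m)$ times in expectation. The first search that brings its label to $2r$ or less identifies the first member of $W$ within that distance. The deletions take one further shortest-path computation.

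## REFERENCES

[1] J. Domingo-Ferrer and J.M. Mateo-Sanz, "Practical Data-Oriented Microaggregation for Statistical Disclosure Control," *IEEE Trans. Knowledge and Data Eng.*, vol. 14, 2002.

[2] S.L. Hansen and S. Mukherjee, "A Polynomial Algorithm for Optimal Univariate Microaggregation," *IEEE Trans. Knowledge and Data Eng.*, vol. 15, 2003.

[3] A. Oganian and J. Domingo-Ferrer, "On the Complexity of Optimal Microaggregation for Statistical Disclosure Control," *Statistical J. United Nations Economic Commission for Europe*, vol. 18, 2001.

[4] F. Thaeter and R. Reischuk, "Hardness of k-Anonymous Microaggregation," *Discrete Applied Math.*, published online 2020.

[5] J. Domingo-Ferrer, F. Sebé, and A. Solanas, "A Polynomial-Time Approximation to Optimal Multivariate Microaggregation," *Computers and Math. with Applications*, vol. 55, 2008.

[6] F. Thaeter and R. Reischuk, "Scalable k-Anonymous Microaggregation: Exploiting the Tradeoff between Computational Complexity and Information Loss," *Proc. SECRYPT*, 2021.

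[7] A. Epasto, M. Mahdian, V. Mirrokni, and P. Zhong, "Massively Parallel and Dynamic Algorithms for Minimum Size Clustering," arXiv:2106.02685, Theorem 1.4.

[8] Z. Svitkina, "Lower-Bounded Facility Location," *ACM Trans. Algorithms*, vol. 6, 2010.

[9] S. Ahmadian and C. Swamy, "Improved Approximation Guarantees for Lower-Bounded Facility Location," *Proc. WAOA*, 2012; arXiv:1104.3128.

[10] A. Arutyunova and M. Schmidt, "Achieving Anonymity via Weak Lower Bound Constraints for k-Median and k-Means," *Proc. STACS*, 2021; arXiv:2009.03078.

[11] S. Har-Peled, P. Indyk, and A. Sidiropoulos, "Euclidean Spanners in High Dimensions," *Proc. SODA*, 2013.

[12] L.S. Shapley, "Complements and Substitutes in the Optimal Assignment Problem," *Naval Research Logistics Quarterly*, vol. 9, 1962.

[13] K. Murota, *Discrete Convex Analysis*. SIAM, 2003.

[14] R.R. Mettu and C.G. Plaxton, "The Online Median Problem," *SIAM J. Computing*, vol. 32, 2003.

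[15] M. Thorup, "Quick k-Median, k-Center, and Facility Location for Sparse Graphs," *SIAM J. Computing*, vol. 34, 2005.

[16] P. Indyk and R. Motwani, "Approximate Nearest Neighbors: Towards Removing the Curse of Dimensionality," *Proc. STOC*, 1998.

[17] A. Andoni and I. Razenshteyn, "Optimal Data-Dependent Hashing for Approximate Near Neighbors," *Proc. STOC*, 2015.

[18] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit, "Local Search Heuristics for k-Median and Facility Location Problems," *SIAM J. Computing*, vol. 33, 2004.

[19] A. Gupta and K. Tangwongsan, "Simpler Analyses of Local Search Algorithms for Facility Location," arXiv:0809.2554.

[20] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, "Maximum Flow and Minimum-Cost Flow in Almost-Linear Time," *Proc. FOCS*, 2022.

[21] A. Andoni and P. Indyk, "Near-Optimal Hashing Algorithms for Approximate Nearest Neighbor in High Dimensions," *Proc. FOCS*, 2006.

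[22] E. Cohen, "Size-Estimation Framework with Applications to Transitive Closure and Reachability," *J. Computer and System Sciences*, vol. 55, 1997.

[23] M. Luby, "A Simple Parallel Algorithm for the Maximal Independent Set Problem," *SIAM J. Computing*, vol. 15, 1986.
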